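\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,natbib,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{Undersmoothing Replaces Exploration:\\ Statistical Optimality of Greedy Nearest Neighbor Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over-fitting lowers the bias of a nearest neighbor estimator and raises its variance. In supervised learning this exchange cannot improve the minimax rate. We show that it determines the rate when the learner collects its own data. In a nonparametric contextual bandit, consider the algorithm that, after a short warm start, always plays the arm with the largest nearest neighbor estimate. With the statistically optimal number of neighbors, its worst-case regret over $T$ rounds is nearly linear. With slightly fewer neighbors, it attains the minimax rate up to a factor $T^{o(1)}$. This holds for any number of arms, with uniform or logarithmic interpolating weights, and needs no bonus or randomization. We also determine, up to a constant power, the undersmoothing factor that is required. It is $\log T$ for two arms on a cube of dimension at least two, and $e^{\sqrt{\log T}}$ over regular metric spaces.
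\end{abstract}

\section{Introduction}

Modern learning algorithms are often trained until they over-fit, and they still predict well \citep{zhang}. Nearest neighbor (NN) algorithms are a simple place to ask why. Following \citet{bhm}, \citet{xsc18} studied an interpolated-NN estimator with logarithmic weights. They obtained for it the optimal classification rate $n^{-\alpha(1+\beta)/(2\alpha+d)}$, where $\alpha$ is the smoothness, $\beta$ the margin exponent and $d$ the dimension. They also proposed that over-fitting, understood as an exchange of bias for variance, can be better than classical tuning. In supervised learning such a gain is confined to constants \citep{xsc22}, because $k$-NN is already rate-optimal.

This paper shows that the gain is polynomial once the predictions decide which responses are observed. In round $t$ a learner sees a context $X_t$, chooses one of $K$ arms, and observes the reward of that arm only. We study the greedy rule
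\[
\pi_t=\arg\max_a\ \widehat\eta_{a,t}(X_t),
\]
where $\widehat\eta_{a,t}$ is a weighted average of the past rewards of arm $a$ in a ball that contains
\[
k\asymp (t/L)^{2\alpha/(2\alpha+d)}
\]
nearest neighbors. The choice $L=1$ balances bias and variance. A larger $L$ undersmooths.

The classical policies for this problem explore on purpose. They use randomization \citep{yz}, confidence bounds \citep{rz,rmb} or successive elimination \citep{pr}. The greedy rule is known to succeed for linear rewards with diverse contexts \citep{kannan,bbk}, and to have sublinear regret when there are very many arms \citep{bayati}. It also does well in experiments \citep{bietti}, and \citet{li} relate this to regularization in the fitting routine. On the other hand, \citet{sxz} show that it fails on almost all Lipschitz instances with finitely many contexts. They remark that its success appears to require a parametric reward structure.

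We prove that no parametric structure is needed. If $L\ge e^{C\sqrt{\log T}}$, the average regret of greedy-NN is, up to logarithms, the supervised classification rate at sample size $T/L$. For two arms on a cube with $d\ge2$, $L\ge(\log T)^C$ suffices. Conversely, the regret can be nearly linear on every space if $L\le(\log T)^{1-\epsilon}$, and on some spaces if $L\le e^{c\sqrt{\log T}}$. The results cover uniform weights and put no condition on the shape of the regions where the arms are optimal. To our knowledge, neither the sufficiency of undersmoothing nor the amount required was known.

\section{Greedy-NN Algorithm and Model Assumptions}\label{alg}

Let $(\mathcal X,\rho)$ be a separable metric space of diameter at most one, with closed balls $B(x,r)$. The vectors $(X_t,Y_t^1,\dots,Y_t^K)$, $t\le T$, are iid, with $X_t\sim\mu$ and $Y_t^a\in[0,1]$. The pair $(X_t,Y_t^{\pi_t})$ is an \emph{observation} of arm $\pi_t$. Define
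\[
\eta_a(x)=\E(Y^a\mid X=x),\qquad \Delta_a=\max_b\eta_b-\eta_a,\qquad \Reg(T)=\E\sum_{t\le T}\Delta_{\pi_t}(X_t).
\]

Given the observations $(x_i,y_i)$ of one arm, let $D(x)$ be the distance from $x$ to the $k$th nearest $x_i$. Set $D(x)=1$ if there are fewer than $k$. Fix $q\in[1+1/\log T,\,2]$, and let $r(x)$ be $D(x)$ rounded up to the grid $\{1,q^{-1},q^{-2},\dots\}$. The \emph{window} at $x$ consists of the observations in $B(x,r(x))$, and
\[
\widehat\eta(x)=\frac{\sum_i\phi_iy_i}{\sum_i\phi_i},\qquad \phi_i=\phi\Big(\frac{\rho(x,x_i)}{r(x)}\Big),
\]
with sums over the window. Apart from the choice of radius, this is the estimator of \citet{bhm} and \citet{xsc18}. The weight function satisfies:
\begin{enumerate}
\item[A.0] $1\le\phi(u)\le c_\phi(1-\log u)$ for $0<u\le1$.
\end{enumerate}
This includes the uniform weight $\phi\equiv1$ and the interpolating weight $\phi(u)=1-c\log u$ of \citet{xsc18}.

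\emph{Greedy-NN} has parameters $L\ge1$ and $n_0\ge\max(K,L)$. It plays the arms in turn for the first $n_0$ rounds. Let $n_j=2^jn_0$, and call the rounds $n_j<t\le2n_j$ \emph{epoch} $j$. In each round of epoch $j$ it computes $\widehat\eta_{a,t}(X_t)$ from all earlier observations of each arm $a$, with
\[
k=k_j=\lceil(n_j/L)^\theta\rceil,\qquad \theta=\frac{2\alpha}{2\alpha+d}.
\]
It plays an arm with the largest estimate, and ties go to the smallest index.

We use the following assumptions on the model.
\begin{enumerate}
\item[A.1] Noisy rewards: $\mathrm{Var}(Y^a\mid X=x)\ge\sigma^2>0$ for all $a$ and $x$.
\item[A.2] Smoothness condition: $|\eta_a(x)-\eta_a(x')|\le A\rho(x,x')^\alpha$, with $\alpha\in(0,1]$.
\item[A.3] Regularity condition: $c_0r^d\le\mu(B(x,r))\le r^d/c_0$ for $x\in\mathcal X$ and $0<r\le1$, with $d\ge1$.
\item[A.4] Margin condition: $\mu(0<\Delta_a\le\delta)\le B_0\delta^\beta$ for all $a$ and $\delta>0$, with $\beta\ge0$ and $\alpha(1+\beta)\le d$.
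\end{enumerate}
Assumption (A.4) is vacuous for $\beta=0$ and $B_0=1$. Assumption (A.3) holds for densities bounded above and below on a cube or a compact Riemannian manifold. It also holds on the \emph{dyadic cube}. This is $[0,1)^d$ with Lebesgue measure, where the distance between two distinct points is the side of the smallest dyadic subcube containing both.

A set is \emph{$s$-separated} if its pairwise distances exceed $s$. By (A.3), a maximal $s$-separated subset of a ball of radius $r\in[s,1]$ has size $\asymp(r/s)^d$.

Write $\Lambda=\log T$. The constants $c$ and $C$ depend only on $K$ and the constants in (A.0)--(A.4), and may change between lines. In all lemmas and proofs, $T$ exceeds such a constant. Finally, put $R_j=(L/n_j)^{1/(2\alpha+d)}$. Then
\begin{equation}\label{scales}
R_j^\alpha\le\sqrt{2/k_j},\qquad n_jR_j^d\ge Lk_j/2,\qquad R_{j+1}\ge R_j/2,\qquad 2^{\theta i-1}k_j\le k_{j+i}\le2^ik_j .
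\end{equation}

\section{Main Results}

Theorem \ref{upper} shows that an undersmoothed greedy-NN is nearly rate-optimal. Theorem \ref{lower} shows that the undersmoothing cannot be reduced by more than a constant power.

\subsection{Why Over-Fitting Explores}

We begin with a heuristic, which the proofs do not use. Take a ball of radius $R_j$ around a point where arm $a$ is optimal. The means vary on this ball by no more than the noise level $k_j^{-1/2}$, up to a constant. The ball receives about $Lk_j$ contexts, and arm $a$ needs only $k_j$ of them to be estimated accurately.

A neglected arm still averages $k_j$ rewards, so it is no noisier than its rivals. The ball has room for about $L$ windows, and in some of them all the rivals have been unlucky. To be shut out, arm $a$ must therefore be about $\sqrt{\log L}$ standard deviations too low. This has probability $L^{-c}$.

The damage becomes permanent only when the bias overtakes the noise, which takes about $\log L$ epochs. The total probability is $e^{-c\log^2L}$, and this equals $1/T$ when $\log L\asymp\sqrt{\log T}$. In a cube with $d\ge2$, a neglected region has a long boundary, all of which must be blocked at once. A smaller $L$ then suffices.

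\subsection{Sufficiency}

For a window, write $N$ for its size and $\xi_i$ for an observed reward minus its conditional mean. Its \emph{noise} is $\sum_i\phi_i\xi_i/\sum_i\phi_i$.

Condition on all contexts, and let $g_i$ be determined by the contexts and the rewards observed before round $i$. Hoeffding's lemma gives
\begin{equation}\label{azuma}
\E\exp\Big(\lambda\sum_ig_i\xi_i-\frac{\lambda^2}8\sum_ig_i^2\Big)\le1,
\qquad
P\Big(\sum_ig_i\xi_i\ge y,\ \sum_ig_i^2\le v\Big)\le e^{-2y^2/v}.
\end{equation}
This remains true if the reward distributions depend on the round. It applies to the weights of a window once the round, the arm and the radius are fixed.

We need three lemmas, which are proved in the appendix.

\begin{lemma}\label{basic}
There is an event $\mathcal C$, determined by the contexts, with $P(\mathcal C)\ge1-T^{-4}$, on which:
\begin{enumerate}[(a)]
\item any two contexts are more than $T^{-8}$ apart;
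\item for all $n\le T$, each ball $B(x,r)$ contains at most $C(nr^d+\Lambda)$ of the first $n$ contexts.
\end{enumerate}
On $\mathcal C$, all weights are at most $C\Lambda$, and all radii lie in a fixed set of $C\Lambda^2$ values. With probability at least $1-T^{-2}$, every window used by greedy-NN has noise at most $\Lambda^2/\sqrt N$ in absolute value.
\end{lemma}

The second lemma controls logarithmic weights under an arbitrary design.

\begin{lemma}\label{weights}
Let $x_1,\dots,x_n$ be distinct points, of which at least $k\ge2$ lie in $B(x,\ell)$. For $\tau\ge1$ put
\[
G_\tau(y)=\sum_{i:\ 0<\rho(y,x_i)<D(y)/2}\log^\tau\frac{D(y)}{\rho(y,x_i)}.
\]
Then $\int_{B(x,\ell)}G_\tau\,d\mu\le C_\tau k\ell^d$.
\end{lemma}

The third lemma is the main step. Fix an arm $a$, a point $x_0$ with $\Delta_a(x_0)=0$, and a number $\Gamma\ge\Lambda$. A \emph{probe} is a deterministic tuple $(j,I,x,\ell)$ with
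\[
2n_j\le T,\qquad x\in B(x_0,R_j),\qquad R_j/\Gamma\le\ell\le R_j,
\]
where $I$ is epoch $j$. If $K=2$, $I$ may be any interval of at least $n_j/\Gamma$ rounds in epoch $j$.

The probe \emph{stalls} if arm $a$ has at least $k_j$ observations in $B(x,\ell)$ just before $I$, and fewer than $\Gamma k_j$ in $B(x,\ell/4)$ just after $I$. A family of probes is \emph{scattered} in either of two cases:
\begin{itemize}
\item their epochs are distinct, with lengths within a factor $\Gamma$ of each other;
\item they share one epoch, and the balls $B(x,3\ell)$ are disjoint.
\end{itemize}

\begin{lemma}\label{probe}
Assume (A.0)--(A.3). There is a constant $C_*$ such that, if $L\ge\Gamma^{C_*}$ and $n_0\ge L^2$, every scattered family of $p\le\Gamma$ probes satisfies
\[
P(\mathcal C\text{ holds and all $p$ probes stall})\le\Gamma^{-4p}.
\]
\end{lemma}

\begin{theorem}[Regret of Undersmoothed Greedy-NN]\label{upper}
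Assume (A.0)--(A.4) and $n_0\ge L^2$. There are constants $C_0$ and $C$ with the following property. Suppose that either
\begin{enumerate}[(i)]
\item $L\ge e^{C_0\sqrt{\log T}}$, or
\item $K=2$, $\mathcal X=[0,1]^d$ with $d\ge2$, $\rho$ is a rescaled Euclidean distance, and $L\ge(\log T)^{C_0}$.
\end{enumerate}
Then, for $T\ge3$,
\begin{equation}\label{rate}
\Reg(T)\le n_0+C(\log T)^{3+2\beta}\;T\Big(\frac LT\Big)^{\frac{\alpha(1+\beta)}{2\alpha+d}}.
\end{equation}
\end{theorem}

\begin{proof}
Fix $a$ and $x_0$ with $\Delta_a(x_0)=0$. We first show that, whenever $n_j\le T$,
\begin{equation}\label{nohole}
P\big(\text{after round $n_j$, arm $a$ has fewer than $k_j$ observations in }B(x_0,R_j)\big)\le T^{-2}.
\end{equation}

\emph{Proof of (\ref{nohole}) in case (i).} Let $J=\lceil\sqrt\Lambda\rceil$ and $\Gamma=8^J$. For large $C_0$ we have $L\ge\Gamma^{C_*}$. For $i$ a multiple of $J$, let $H_i$ be the event that after round $n_i$, arm $a$ has at least $k_{i+J}$ observations in $B(x_0,R_{i+J})$. For $i=0$ this count is binomial with mean at least $c2^{-J}Lk_J$. Chernoff's bound gives $P(H_0^c)\le T^{-3}$.

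Suppose that $H_i$ holds and $n_{i+J}\le T$. Put $\ell_i=R_{i+J}$. For $i\le j<i+J$, say that epoch $j$ \emph{succeeds} if at its end arm $a$ has at least $\Gamma k_j$ observations in $B(x_0,\ell_j/4)$. Set $\ell_{j+1}=\ell_j/4$ after a success, and $\ell_{j+1}=\ell_j$ otherwise.

By (\ref{scales}), $\Gamma k_j\ge k_{i+2J}$ and $R_j/\Gamma\le\ell_j\le R_j$. Hence $B(x_0,\ell_j)$ contains at least $k_j$ observations when epoch $j$ begins. Each unsuccessful epoch is therefore a stalled probe with center $x_0$ and radius $\ell_j$.

If at least $J/2$ epochs succeed, then $\ell_{i+J}\le2^{-J}R_{i+J}\le R_{i+2J}$, and $H_{i+J}$ holds. Otherwise $\lceil J/2\rceil$ probes in distinct epochs stall. These probes are determined by the pattern of successes, so Lemma \ref{probe} gives
\[
P(\mathcal C\cap H_i\cap H_{i+J}^c)\le2^J8^{-2J^2}\le T^{-3}.
\]
Summing over the blocks before $i=J\lfloor j/J\rfloor$ proves (\ref{nohole}).

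\emph{Proof of (\ref{nohole}) in case (ii).} Let $S=\lceil\Lambda^{5d+1}\rceil$, $\Gamma=2S$ and $p=\lceil\Lambda\rceil$. Again $L\ge\Gamma^{C_*}$ for large $C_0$. Now let $H_j$ be the event that after round $n_j$, arm $a$ has at least $k_j$ observations in $B(x,R_j/\Lambda^2)$ for every $x\in B(x_0,R_j)$. For $j=0$, each such ball contains one of $C\Lambda^{2d}$ fixed balls of half the radius. Their expected counts are at least $cLk_0/\Lambda^{2d}$, so $P(H_0^c)\le T^{-3}$.

Suppose that $2n_j\le T$, that $H_j$ holds and that $H_{j+1}$ fails. Write $R=R_j$. Consider the pairs $(w,\ell)$, where $w$ is in a fixed maximal $R/\Lambda^5$-separated subset of $B(x_0,R)$ and $\ell\in\{R,R/2,R/4,\dots\}$ is at least $R/\Lambda^5$. There are fewer than $S$ pairs. For each pair, the count of arm $a$ in $B(w,\ell/4)$ crosses the level $k_j$ at most once. Split the epoch into $S$ intervals of nearly equal length. One of them, $I$, contains no crossing. Let $D$ be the $k_j$th neighbor distance of arm $a$ just before $I$. It is $1$-Lipschitz, and $D\le R/\Lambda^2$ on $B(x_0,R)$.

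We claim that there are $y_1,\dots,y_p\in B(x_0,R)$ such that
\begin{equation}\label{many}
D(y_l)\ge R/\Lambda^4\quad\text{and the balls $B(y_l,13D(y_l))$ are disjoint.}
\end{equation}
Since $H_{j+1}$ fails, some ball $B(x,R_{j+1}/\Lambda^2)$ with $x\in B(x_0,R_{j+1})$ has fewer than $2k_j$ observations. It contains two disjoint cubes of side $cR/\Lambda^2$, and one of them has fewer than $k_j$. On the concentric cube of half the side, $D\ge cR/\Lambda^2$.

Choose $p$ points of this smaller cube that differ only in their second coordinate, with spacing $cR/\Lambda^3$. From each draw a segment of length $cR$ parallel to the first axis, toward the farther face of $[0,1]^d$. Since $R-R_{j+1}$ is a fixed positive multiple of $R$, the segments stay in $B(x_0,R)$ when $c$ is small. If $D>R/\Lambda^4$ on the whole of one segment, take $p$ equally spaced points on it. They are at least $cR/\Lambda$ apart, while $D\le R/\Lambda^2$. Otherwise each segment has a point with $D=R/\Lambda^4$, and these points are at least $cR/\Lambda^3$ apart. In both cases (\ref{many}) holds.

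Choose pairs $(w_l,\ell_l)$ with $\rho(w_l,y_l)\le R/\Lambda^5$ and $\ell_l/2<D(w_l)\le\ell_l$. Then $B(w_l,3\ell_l)\subset B(y_l,13D(y_l))$, so the probes $(j,I,w_l,\ell_l)$ are scattered. They all stall, because $I$ contains no crossing. There are at most $S^{p+1}$ such families, so
\[
P(\mathcal C\cap H_j\cap H_{j+1}^c)\le S^{p+1}\Gamma^{-4p}\le T^{-3}.
\]
Summing over the epochs proves (\ref{nohole}).

\emph{The regret.} The remaining count is standard; compare \citet{pr} and \citet{rmb}. For $t$ in epoch $j$, the context $X_t$ is independent of the first $n_j$ rounds. We may thus apply (\ref{nohole}) with $x_0=X_t$ and an arm $a$ that is optimal at $X_t$. Outside an event of probability at most $2/T$, the noise bound of Lemma \ref{basic} holds, and in every such round
\[
\widehat\eta_{a,t}(X_t)\ge\eta_a(X_t)-C\Lambda^2/\sqrt{k_j}.
\]
The excluded event contributes at most $2$ to the regret.

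Put $\delta_j=C'\Lambda^2/\sqrt{k_j}$ with $C'$ large. By (A.4), the rounds of epoch $j$ with $\Delta_{\pi_t}(X_t)\le\delta_j$ contribute at most $Cn_j\delta_j^{1+\beta}$.

Next fix an arm $b$ and $\delta=2^l\delta_j\le1$ with $l\ge0$. Take $r=c\delta^{1/\alpha}\le1$ with $A(2r)^\alpha\le\delta/4$. Suppose that $\delta<\Delta_b(X_t)\le2\delta$ and that $b$ has $k_j$ observations in $B(X_t,r)$. Then
\[
\widehat\eta_{b,t}(X_t)\le\eta_b(X_t)+\delta/4+\Lambda^2/\sqrt{k_j}<\widehat\eta_{a,t}(X_t),
\]
so $b$ is not played. Cover $\{\delta<\Delta_b\le2\delta\}$ by balls of radius $r/2$ around a maximal $r/2$-separated subset. The concentric balls of radius $r/4$ are disjoint and lie in $\{0<\Delta_b\le3\delta\}$. So there are at most $C\delta^{\beta-d/\alpha}$ balls. In each of them, $b$ is played with such a gap at most $k_j$ times during the epoch.

There are at most $C\Lambda$ values of $\delta$. We have $1+\beta\le d/\alpha$ and $k_j\delta_j^{-d/\alpha}\le k_j^{1/\theta}\le Cn_j$. The regret of epoch $j$ is therefore at most
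\[
Cn_j\delta_j^{1+\beta}+Ck_j\sum_\delta\delta^{1+\beta-d/\alpha}
\le C\Lambda n_j\delta_j^{1+\beta}
\le C\Lambda^{3+2\beta}n_j(L/n_j)^{\frac{\alpha(1+\beta)}{2\alpha+d}}.
\]
These bounds grow geometrically in $j$, and their sum gives (\ref{rate}).
\end{proof}

\begin{corollary}\label{coro}
With the smallest $L$ and $n_0$ allowed by Theorem \ref{upper},
\[
\Reg(T)\le e^{C\sqrt{\log T}}\,T^{1-\frac{\alpha(1+\beta)}{2\alpha+d}}\ \text{ in case (i)},\qquad
\Reg(T)\le(\log T)^C\,T^{1-\frac{\alpha(1+\beta)}{2\alpha+d}}\ \text{ in case (ii)}.
\]
\end{corollary}

\begin{remark}
The exponent is minimax optimal. \citet[Theorem 4.1]{rz} consider two Bernoulli arms with means near $1/2$, uniform contexts on the cube, and $0<\alpha\beta<1$. They show that every policy has worst-case regret at least $cT^{1-\alpha(1+\beta)/(2\alpha+d)}$ under the smoothness and margin conditions. For $d\ge2$, Assumption (A.4) includes this whole range.
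\end{remark}

\subsection{Necessity}

The next theorem allows the same warm start as Theorem \ref{upper}, and even a much longer one. So the warm start does not explain the rate (\ref{rate}).

\begin{theorem}[Failure of Greedy-NN without Undersmoothing]\label{lower}
Let $K=2$ and $\epsilon\in(0,1)$. There is $c_\epsilon>0$ such that the following holds for all large $T$ and all $e^{\sqrt{\log T}}\le n_0\le T^{c_\epsilon}$. Suppose that either
\begin{enumerate}[(i)]
\item (A.0) and (A.3) hold, and $L\le(\log T)^{1-\epsilon}$, or
\item $\mathcal X$ is the dyadic cube, $\phi\equiv1$, $q=2$, and $L\le e^{c_\epsilon\sqrt{\log T}}$.
\end{enumerate}
Then there are Bernoulli rewards with means in $[1/4,3/4]$, satisfying (A.2) with $A=1$, for which
\[
\Reg(T)\ge T^{1-\epsilon}.
\]
\end{theorem}

\begin{proof}
We use the change of measure of \citet{lr}. For $u\in\mathcal X$ and $g>0$ with $\delta:=g^\alpha/2\le1/8$, let $P_u$ be the law of the observed history when
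\[
\eta_1\equiv\tfrac12,\qquad \eta_2(x)=\tfrac12-\delta+\min\{g,\,(2g-\rho(x,u))_+\}^\alpha.
\]
Arm 2 is better by $\delta$ on $B(u,g)$, and worse by $\delta$ where $\rho(x,u)\ge2g$. Let $N_u$ count the plays of arm 2 with $\rho(X_t,u)<2g$, and put $\mu_u=\mu(B(u,g))$. We will find $u$, $g$ and a law $Q$ with the same context distribution such that
\begin{equation}\label{goal}
\min(\delta,\mu_u)\ge n_0^{-2},\qquad \delta^2\E_QN_u\le\Lambda,\qquad \KL(Q,P_u)\le\epsilon\Lambda/4.
\end{equation}

This suffices when $c_\epsilon\le\epsilon/10$. Let $F$ be the event that $B(u,g)$ receives at least $T\mu_u/2$ contexts and $N_u\le T\mu_u/4$. The Chernoff and Markov inequalities give $Q(F)\ge1/2$. Since $\KL(Q,P_u)\ge Q(F)\log(1/P_u(F))-\log2$, we get $P_u(F)\ge T^{-\epsilon/2}/4$. Hence
\[
\Reg(T)\ge\tfrac14\delta T\mu_uP_u(F)\ge\tfrac1{16}T^{1-4c_\epsilon-\epsilon/2}\ge T^{1-\epsilon}.
\]
To bound the divergence we use the chain rule. It is at most a constant times the $Q$-expected sum, over the rounds, of the squared difference between the two means of the played arm.

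\emph{Case (i).} Take $\delta=k_0^{-1/2}$, and let $Q$ have the constant means $1/2$ and $1/2-\delta$. Let $j_*$ be the first index with $k_{j_*}\delta^2\ge5\Lambda^4$. Then $k_{j_*}\le10\Lambda^4k_0\le\lfloor n_0/2\rfloor$. So every window in epoch $j$ has size at least $\min(k_j,k_{j_*})$.

After the warm start, arm 2 is played only if one of the two windows has noise at least $\delta/2$ in absolute value. By Lemma \ref{basic}, with probability at least $1-T^{-2}$ this never happens from epoch $j_*$ on.

Consider a round $t$ in an epoch $j<j_*$, and put $y_j=\delta\sqrt{k_j}\asymp2^{j\theta/2}$ and $\tau=8/\theta$. By (A.0), each window satisfies $\sum_i\phi_i^\tau\le C(N+G_\tau(X_t))$. Apply Lemma \ref{weights} with $\ell=1$, conditionally on the past. With the inequalities of Jensen and Markov, it gives
\[
Q\Big(\sum_i\phi_i^2>y_jN\Big)\le Cy_j^{-\tau/2}\le C4^{-j}.
\]
Now fix the contexts, the arm and the radius, and use (\ref{azuma}) with $\lambda=\pm2\delta/y_j$. The event that $N\ge k_j$, $\sum_i\phi_i^2\le y_jN$ and $|\sum_i\phi_i\xi_i|\ge\delta N/2$ has probability at most $2e^{-y_j/2}$. The expected total number of plays of arm 2 is thus at most
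\[
Cn_0+\sum_{j<j_*}n_j\big(C4^{-j}+\min\{1,C\Lambda^2e^{-y_j/2}\}\big)\le Cn_0(\log\Lambda)^{2/\theta}.
\]

There are at least $cg^{-d}$ disjoint balls of radius $2g$, and $\delta^2g^dn_0\asymp L$. So for one center $u$,
\[
\delta^2\E_QN_u\le CL(\log\Lambda)^{2/\theta}=o(\Lambda).
\]
Also $\KL(Q,P_u)\le C\delta^2\E_QN_u$ and $g^d\ge c/n_0$. This proves (\ref{goal}).

\emph{Case (ii).} Take a dyadic subcube $H$ with $2^{-d}k_0/n_0<\mu(H)\le k_0/n_0$. Split it into equal dyadic subcubes, between $\Lambda$ and $2^d\Lambda$ in number, and let $g$ be their side. Then $k_0\delta^2\asymp(L\Lambda)^{-2\alpha/d}$.

Put $w=\log(L\Lambda)\le2c_\epsilon\sqrt\Lambda$, and let $j_*$ be the first index with $k_{j_*}\delta^2\ge8\Lambda$. Then $1\le j_*\le Cw$ and $k_{j_*}\delta^2\le16\Lambda$. For small $c_\epsilon$, we also have $k_{j_*}\le2e^{Cw}n_0^\theta\le\lfloor n_0/2\rfloor$. So again every window in epoch $j$ has size at least $\min(k_j,k_{j_*})$.

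Let $z^2=C'w$ with $C'$ large. Put $\zeta_t=z/\sqrt{k_0}$ during the warm start, $\zeta_t=z/\sqrt{k_j}$ in epoch $j<j_*$, and $\zeta_t=0$ afterwards. Then $\zeta_t$ is nonincreasing and at most $1/8$. Under $Q$, arm 1 has mean $1/2$, and in round $t$ arm 2 has mean $1/2-\delta-\zeta_t1_H(X_t)$.

Condition on contexts in $\mathcal C$, and use (\ref{azuma}) with $\lambda=\pm4y$. In a given round, the probability that some window of size at least $k$ has noise at least $y$ in absolute value is at most $C\Lambda^2e^{-2ky^2}$.

In epoch $j<j_*$, arm 2 is played in $H$ at most $k_j$ times before it has $k_j$ observations there. After that, its window at any point of $H$ lies inside $H$. A further play in $H$ then requires noise at least $z/(2\sqrt{k_j})$. So the expected number of its plays in $H$ during the epoch is at most
\[
k_j+C2^{j_*}k_0\Lambda^2e^{-z^2/2}+T^{-3}\le2k_j.
\]
The warm start contributes at most $k_0$. From epoch $j_*$ on, a play requires noise at least $\delta/2$, which has probability at most $C\Lambda^2T^{-4}$ in each round. The expected total in $H$ is therefore at most $Ck_{j_*}$.

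For $u$ in a subcube of side $g$, both $B(u,g)$ and $\{\rho(\cdot,u)<2g\}$ equal that subcube. Averaging over the subcubes gives $u\in H$ with $\delta^2\E_QN_u\le C\delta^2k_{j_*}/\Lambda\le C$. Finally,
\[
\KL(Q,P_u)\le C(j_*z^2+1)\le Cw^2\le Cc_\epsilon^2\Lambda,
\qquad 2\delta\ge g^d\ge\frac c{n_0\Lambda}.
\]
For small $c_\epsilon$ this proves (\ref{goal}).
\end{proof}

\begin{remark}
The instances in Theorem \ref{lower} satisfy (A.1), and (A.4) with $\beta=0$. Thus Theorem \ref{lower}(i) matches Theorem \ref{upper}(ii), and Theorem \ref{lower}(ii) matches Theorem \ref{upper}(i), in each case up to a constant factor in $\log L$.
\end{remark}

\begin{remark}
Within the class (A.0), interpolation itself is neither necessary nor sufficient. Uniform weights succeed when $L$ is large, and logarithmic weights fail when $L=1$. What matters is the exchange of bias for variance.
\end{remark}

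\section{Conclusion and Discussion}

We have shown that the best tuning for prediction can be very poor for a learner that acts on its predictions. A subpolynomial amount of undersmoothing moves greedy-NN from nearly linear regret to the minimax exponent, and we have identified how much is needed.

Several questions remain open. Our proof rounds the radius, although the relative error may be as small as $1/\log T$. The rounding limits the number of windows that an adaptively collected sample can select, and we have not proved the result without it. We also do not know whether a polylogarithmic $L$ suffices on cubes when $K\ge3$. Finally, the algorithm uses $\alpha$, $d$ and $T$, and smoothness above one would require local polynomial estimates.

\appendix

\section{Proofs of Lemmas \ref{basic} and \ref{weights}}

\begin{proof}[Proof of Lemma \ref{basic}]
By (A.3), part (a) fails with probability at most $T^{-6}/c_0$. Part (b) is trivial for $n\le\Lambda$. For larger $n$, put $r_n=(\Lambda/n)^{1/d}$. Cover $\mathcal X$ by the balls of radius $r_n$ around a maximal $r_n$-separated set; there are at most $Cn$. By Chernoff's bound, each contains at most $C\Lambda$ of the first $n$ contexts, except with probability $T^{-7}$. Any $B(x,r)$ is covered by $C(1+r/r_n)^d$ of these balls. A union bound gives (b).

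The bounds on the weights and the radii follow from (a), (A.0) and $\log q\ge1/(2\Lambda)$.

Finally, condition on contexts in $\mathcal C$, and fix a round, an arm, a radius and a value of $N$. Noise above $\Lambda^2/\sqrt N$ requires $|\sum_i\phi_i\xi_i|>\Lambda^2\sqrt N$, while $\sum_i\phi_i^2\le C\Lambda^2N$. By (\ref{azuma}) this has probability at most $2e^{-c\Lambda^2}$. There are at most $CT^2\Lambda^2$ choices.
\end{proof}

\begin{proof}[Proof of Lemma \ref{weights}]
The function $D$ is positive and $1$-Lipschitz, and $D\le2\ell$ on $B(x,\ell)$. Write $D_i=D(x_i)$. If $x_i$ contributes to $G_\tau(y)$ for some $y\in B(x,\ell)$, then $x_i\in B(x,2\ell)$ and $D(y)/2<D_i\le3\ell$. Summing over dyadic shells, its contribution to the integral is at most
\[
\int_{\rho(y,x_i)<D_i}\log^\tau\frac{2D_i}{\rho(y,x_i)}\,d\mu(y)\le C_\tau D_i^d.
\]
For these $i$, the balls $B(x_i,D_i/3)$ lie in $B(x,3\ell)$. No point belongs to $k$ of them. Otherwise, for the one with the largest $D_i$, there would be $k$ centers within distance $2D_i/3$ of $x_i$, which contradicts the definition of $D_i$. By (A.3), $\sum_iD_i^d\le Ck\ell^d$.
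\end{proof}

\section{Proof of Lemma \ref{probe}}

We lower the rewards of all arms other than $a$ on a few small balls. If the balls are chosen at random among many candidates, the change cannot be detected. This is the sparse mixture argument of minimax testing \citep{ingster}. In the changed model, a stall forces a large noise, so only upper bounds on the noise are needed.

Since one reward is observed per round, we may assume that $Y_t^1,\dots,Y_t^K$ are conditionally independent given $X_t$. Put $z^2=C_1\log\Gamma$. We choose $C_1$ in Section \ref{joint}, and then $C_*$. The generic constants $c$ and $C$ depend on neither. Since $k_j\ge L^\theta$, we may assume that $k_j\ge\Gamma^7$. Let $F$ be the event that $\mathcal C$ holds and all the probes stall.

\subsection{Candidate Sites}

For a probe $(j,I,x,\ell)$, define
\[
k=k_j,\qquad s=\ell/\Gamma^6,\qquad h^d=\frac{4Kk}{c_0n_j}.
\]
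Let $\mathcal U$ be a maximal $s$-separated subset of $B(x,\ell/8)$, and let $m=|\mathcal U|\asymp\Gamma^{6d}$. These symbols always refer to the probe under discussion. By (\ref{scales}), $h^d\le CR_j^d/L$. The values $R_j$ in the family are within a factor $\Gamma$ of each other. Hence, over the whole family,
\[
\max h^d\le C\Gamma^{8d}L^{-1}\min s^d.
\]

For each probe and each $u\in\mathcal U$, choose a \emph{group} of $M=\lceil\sqrt L\rceil$ \emph{sites} $v\in B(u,s/4)$. We require that $B(v,5h)\subset B(u,s/2)$, and that the balls $B(v,5h)$ are disjoint over the whole family. For large $C_*$ the sites can be chosen one at a time. Indeed, the points within $10\max h$ of the earlier sites have mass at most $C\Gamma^{14d+1}L^{-1/2}\min s^d$, which is less than $\mu(B(u,s/4))$. The total number of groups is $m_0\le C\Gamma^{6d+1}$.

\subsection{Change of Measure}

For a site $v$ put
\[
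Z_v=\prod_{t\le2n_j:\ X_t\in B(v,5h)}\ \prod_{b\ne a}\big\{1-\lambda(Y_t^b-\eta_b(X_t))\big\},
\qquad \lambda=\frac{4z}{\sigma^2\sqrt k}\le\frac12 .
\]
Let $\omega$ select one site from each group, and let $Q_\omega$ have density $\prod_{v\in\omega}Z_v$ with respect to $P$. Under $Q_\omega$ the contexts keep their law, and the rewards remain conditionally independent. By (A.1), the mean of each affected reward is lowered by at least $\lambda\sigma^2=4z/\sqrt k$.

Condition on contexts in $\mathcal C$. Under $P$ the $Z_v$ are independent and nonnegative, with mean one. Each has at most $Ck$ factors, so $\E Z_v^2\le(1+\lambda^2)^{Ck}\le\Gamma^{CC_1}$. The inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ and Chernoff's method give, for each group,
\[
P\Big(\frac1M\sum_vZ_v\le1-\frac1{2m_0}\Big)\le\exp\Big(-\frac{M}{8m_0^2\Gamma^{CC_1}}\Big).
\]
For large $C_*$, the sum of these probabilities is at most $e^{-\Gamma^2}$. Outside these events, the product of the group averages is at least $1/2$. That product is the density of the uniform mixture of the laws $Q_\omega$. Therefore
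\begin{equation}\label{plant}
P(F)\le2\max_\omega Q_\omega(F)+e^{-\Gamma^2}.
\end{equation}
From now on we fix $\omega$ and work under $Q=Q_\omega$. We write $v_u$ for the selected site of $u$, and center the $\xi_i$ at the $Q$-means.

\subsection{Regular Windows}

Call a window \emph{regular} if $N\ge k$ and $\sum_i\phi_i^4\le C_2N$. The constant $C_2$ is large enough for the two estimates below, and depends on neither $C_1$ nor $C_*$.

\emph{The other arms.} Suppose that $t\in I$, that $X_t\in B(v_u,h)$, and that arm $b\ne a$ has at least $k$ observations in $B(v_u,h)$. Its radius $r$ is at most $4h$, so its window lies in $B(v_u,5h)$. On $\mathcal C$, at most $C(2^{-ld}k+\Lambda)$ observations are within $2^{-l}r$ of $X_t$, and none once $l>C\Lambda$. By (A.0),
\[
\sum_i\phi_i^4\le C\sum_{0\le l\le C\Lambda}(l+1)^4(2^{-ld}k+\Lambda)\le C(k+\Lambda^6)\le CN.
\]
So this window is regular.

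\emph{Arm $a$.} For $t\in I$ we define a set $\mathcal U_t\subset\mathcal U$, determined by the rounds before $t$, with $|\mathcal U_t|\ge m/2$. Suppose that before round $t$,
\begin{equation}\label{state}
\text{arm $a$ has at least $k$ observations in $B(x,\ell)$ and fewer than $\Gamma k$ in $B(x,\ell/4)$.}
\end{equation}
Discard each $u$ for which $B(u,3s)$ contains at least $k/\Lambda^4$ observations of $a$. These balls lie in $B(x,\ell/4)$ and have bounded overlap. So at most $C\Gamma\Lambda^4\le m/4$ points are discarded.

Next apply Lemma \ref{weights} to the observations of $a$. The balls $B(u,s/2)$ are disjoint, so the averages of $G_4$ over them sum to at most $Ckm$. Discard the $\lfloor m/4\rfloor$ points with the largest averages. Let $\mathcal U_t$ be the set that remains. If (\ref{state}) fails, put $\mathcal U_t=\mathcal U$.

Assume (\ref{state}) and $\mathcal C$, and let $X_t\in B(u,s/2)$ with $u\in\mathcal U_t$. There is $y\in B(u,s/2)$ with $G_4(y)\le Ck$. Since $D(y)>2s$, we have $r(X_t)\le2D(X_t)\le3D(y)$. An observation $x_i$ outside $B(u,3s)$ satisfies $\rho(X_t,x_i)\ge\rho(y,x_i)/2$. Such observations therefore contribute at most $C(N+G_4(y))$ to $\sum_i\phi_i^4$. Those inside $B(u,3s)$ contribute at most $(k/\Lambda^4)(C\Lambda)^4$. So the window of $a$ is regular. It lies in $B(x,3\ell)$, because $X_t\in B(x,\ell/4)$ and $D(X_t)\le5\ell/4$.

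\subsection{A Stall Forces Many Noisy Rounds}

Call $t\in I$ a \emph{test round} if $X_t\in B(v_u,h)$ for some $u\in\mathcal U_t$. Given the past, this has probability at least $mc_0h^d/2=2Kmk/n_j$. Also $n_j\mu(B(v_u,h))\ge4Kk$. By Chernoff's bound, outside an event of $Q$-probability at most $e^{-\Gamma^2}$, the following hold for every probe:
\begin{enumerate}[(T1)]
\item there are at least $Kmk|I|/n_j$ test rounds;
\item each $B(v_u,h)$ contains at least $2k$ of the first $n_j$ contexts.
\end{enumerate}
Call $t\in I$ \emph{noisy} for the probe if some arm has a regular window at $X_t$ that lies in $B(x,3\ell)$ and has noise at least $z/\sqrt k$ in absolute value. We claim that under $F$, (T1) and (T2), every probe has at least $k$ noisy test rounds.

Since the probe stalls, (\ref{state}) holds throughout $I$, and arm $a$ is played in fewer than $\Gamma k$ test rounds. Consider the test rounds in which the played arm is some $b\ne a$ with fewer than $k$ observations in the relevant ball $B(v_u,h)$. There are at most $(K-1)mk$ of these. If $K=2$ there are none, by (T2) and because $a$ has fewer than $k$ observations in that ball. For both kinds of interval $I$, at least $mk/\Gamma-\Gamma k\ge k$ test rounds remain.

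In a remaining round, the windows of $a$ and of the played arm $b$ are regular. Both lie in $B(x,3\ell)\subset B(x_0,4R_j)$. Every reward in the window of $b$ has been lowered. Since $\eta_b(x_0)\le\eta_a(x_0)$, the $Q$-means in the two windows are respectively
\[
\text{at least }\ \eta_a(x_0)-4AR_j^\alpha
\qquad\text{and at most }\ \eta_a(x_0)+4AR_j^\alpha-4z/\sqrt k .
\]
By (\ref{scales}), these bounds differ by at least $2z/\sqrt k$. Yet $\widehat\eta_{b,t}(X_t)\ge\widehat\eta_{a,t}(X_t)$. So the round is noisy, which proves the claim.

\subsection{Noisy Rounds Are Jointly Unlikely}\label{joint}

Condition on contexts in $\mathcal C$. Number the probes $l=1,\dots,p$ in the order of their epochs, and let $\kappa_l$ be the value of $k$ for probe $l$. Fix one round $t_l$ in the interval of each probe. We show that
\begin{equation}\label{jointbound}
Q(t_l\text{ is noisy for probe $l$, for all }l\mid X_1,\dots,X_T)\le\Gamma^{(4-cC_1)p}.
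\end{equation}

For each $l$, fix the arm $b_l$, the radius $r_l$ and the sign $e_l$ of the noise. Also fix $\nu_l\in\{\kappa_l,2\kappa_l,4\kappa_l,\dots\}$ such that the window size $N_l$ lies in $[\nu_l,2\nu_l)$. There are at most $(C\Lambda^3)^p\le\Gamma^{4p}$ choices. Define
\[
w_{il}=1\{i<t_l,\ \pi_i=b_l,\ \rho(X_i,X_{t_l})\le r_l\}\,\phi\Big(\frac{\rho(X_i,X_{t_l})}{r_l}\Big),
\qquad g_i=\sum_l\frac{e_lw_{il}}{\sqrt{\nu_l}},
\]
and $\Sigma=\sum_l\sqrt{\nu_l/\kappa_l}\ge p$. The $g_i$ are predictable. On the event in question $\sum_iw_{il}\ge\nu_l$, so $\sum_ig_i\xi_i\ge z\Sigma$. On the same event, regularity and H\"older's inequality give
\[
\sum_iw_{il}w_{il'}\le N_l^{1/2}\Big(\sum_iw_{il}^4\Big)^{1/4}\Big(\sum_iw_{il'}^4\Big)^{1/4}\le C\nu_l^{3/4}\nu_{l'}^{1/4}.
\]
If the balls $B(x,3\ell)$ are disjoint, the terms with $l\ne l'$ vanish, and $\sum_ig_i^2\le Cp\le C\Sigma$. If the epochs are distinct, the $\kappa_l$ grow geometrically by (\ref{scales}), and
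\[
\sum_ig_i^2\le C\sum_l\sum_{l'\ge l}\Big(\frac{\nu_l}{\kappa_{l'}}\Big)^{1/4}
\le C\sum_l\Big(\frac{\nu_l}{\kappa_l}\Big)^{1/4}\le C\Sigma .
\]
In both cases (\ref{azuma}) bounds the probability by $e^{-cz^2\Sigma}\le\Gamma^{-cC_1p}$. This proves (\ref{jointbound}).

For probe $l$, consider the rounds of its interval whose context lies in some $B(v_u,h)$, $u\in\mathcal U$. This set is determined by the contexts and has at most $C\Gamma^{6d}\kappa_l$ elements. Let $W_l$ be the number of noisy rounds in it. By (\ref{jointbound}),
\[
\E_Q\Big[\prod_l\frac{W_l}{\kappa_l}\ \Big|\ X_1,\dots,X_T\Big]\le\big(C\Gamma^{6d+4-cC_1}\big)^p\le\Gamma^{-5p}
\]
once $C_1$ is large. Under $F$, (T1) and (T2), the product is at least one. Hence $Q(F)\le\Gamma^{-5p}+e^{-\Gamma^2}$. Since $p\le\Gamma$, we have $e^{-\Gamma^2}\le\Gamma^{-5p}$, and (\ref{plant}) gives
\[
P(F)\le5\Gamma^{-5p}\le\Gamma^{-4p}.
\]
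This completes the proof of Lemma \ref{probe}. \qed

\end{document}
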